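# Exact Worst-Case Asymptotic Coverage of Confidence Intervals for Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen (2008) showed that, when dependent losses have a smooth positive density at the value at risk (VaR), the sample expected shortfall is asymptotically normal and kernel smoothing does not improve it. We determine how much of the resulting inference survives without the density. The level is fixed, and the losses are geometrically α-mixing, with a bounded moment of order above two and nondegenerate long-run variances near the VaR. At every fixed such law the two-sided normal interval has its nominal limiting coverage, even when the estimator is not asymptotically normal. Its worst-case asymptotic coverage, however, is exactly half the nominal value. No interval of root-$n$ length computed from the excess losses alone can guarantee more than 50%, and we find to first order how many further order statistics a given coverage requires. Evaluating the standard error at the confidence limits for the VaR restores the nominal coverage uniformly, with no Bonferroni correction.

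**KEYWORDS** expected shortfall, Gaussian isoperimetry, uniform coverage, value at risk, weak dependence

## 1. INTRODUCTION

Consider an asset worth $X_t$ in period $t$, with stationary losses $Y_t=-\log(X_t/X_{t-1})$. Put $Q(u)=\inf\{x:P(Y_t>x)\le u\}$. The VaR and the expected shortfall (ES) at a fixed level $p\in(0,1)$ are

$$\nu_p=Q(p),\qquad \mu_p=p^{-1}\int_0^pQ(u)\,du. \tag{1}$$

Chen (2008) compared the average of the losses beyond the sample VaR with the kernel estimator of Scaillet (2004). Under geometric mixing and a smooth positive density, he showed that estimating $\nu_p$ has no first-order effect and that smoothing brings no gain. Both the estimate and its standard error can therefore be computed from the excess losses alone. The density appears in neither, so it is natural to ask whether it is needed. The question matters for lumpy losses, such as those from defaults.

For a fixed law, the behaviour of the estimator is understood. Continuity of $Q$ at $p$ can replace the density (Zwingmann and Holzmann 2016; Gribkova, Wang and Zitikis 2025). A jump of $Q$ at $p$ gives a non-normal limit (Stigler 1973; see also Shapiro 1991).

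Related intervals have been studied in stochastic programming. Lam and Zhou (2017) calibrate empirical likelihood conservatively, which for the ES amounts to a critical value of 2.45 in place of 1.96. Duchi, Glynn and Namkoong (2021) obtain the usual calibration when the minimizer, here the VaR, is unique. Bayraksan and Morton (2006) observed that a variance estimated at an empirical minimizer can cause undercoverage in small samples, and suggested using near-minimizers. The asymptotic guarantees in these papers concern a fixed law.

We allow the law to vary with $n$, subject only to the mixing, moment and nondegeneracy conditions of Section 3. For the nominal 95% normal interval we obtain the following exact values.

| Asymptotic quantity | Independent losses | Mixing losses |
|---|---|---|
| Coverage at any fixed law | 95% | 95% |
| Worst-case coverage | 47.5% | 47.5% |
| Worst-case probability that $\mu_p$ lies above the interval | 3.75% | 5% |
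| Worst-case probability that $\mu_p$ lies below the interval | 50% | 50% |
| Worst-case coverage with the standard error taken at the VaR confidence limits | 95% | 95% |

We also prove a lower bound for general procedures. An interval of root-$n$ length must use losses below the sample VaR to guarantee coverage above one half.

Section 2 defines the intervals, Section 3 states the results, and Section 4 gives the extremal examples. The proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS AND INTERVALS

Rank $Y_1,\dots,Y_n$ in decreasing order. Break ties by auxiliary independent uniform variables $U_t$, with smaller $U_t$ first. Let $Q_n(u)$ be the $(\lfloor nu\rfloor+1)$th largest loss, with the rank truncated to $\{1,\dots,n\}$. The sample VaR and ES are

$$\hat\nu_p=Q_n(p),\qquad \hat\mu_p=p^{-1}\int_0^pQ_n(u)\,du=\hat\nu_p+\frac1{np}\sum_{t=1}^n(Y_t-\hat\nu_p)_+ . \tag{2}$$

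The average of the $\lfloor np\rfloor+1$ largest losses differs from $\hat\mu_p$ by $O_p(n^{-1})$ and may be used instead.

Let $\sigma^2(x)=\sum_{k\in\mathbb Z}\mathrm{Cov}\{(Y_0-x)_+,(Y_k-x)_+\}$. We estimate it by batch means. Choose $\ell\to\infty$ with $\ell=o(\sqrt n)$, and put $m=\lfloor n/\ell\rfloor$. For $x=(x_1,\dots,x_n)$ define the seminorm $\|\cdot\|_n$ by

$$\|x\|_n^2=\frac1m\sum_{j=1}^m(B_j-\bar B)^2,\qquad B_j=\ell^{-1/2}\sum_{t=(j-1)\ell+1}^{j\ell}x_t .$$

Set $\hat\sigma(x)=\|((Y_t-x)_+)_t\|_n$ and $\hat\tau=\|(\hat I_t)_t\|_n$, where $\hat I_t$ indicates that $Y_t$ is among the $\lfloor np\rfloor$ largest losses. For independent losses one may take $\ell=1$ and replace $\hat\tau$ by $\tau_0=\sqrt{p(1-p)}$.

For real $y$ let $\hat\nu^{(y)}=Q_n(p-y\hat\tau/\sqrt n)$. Thus $\hat\nu^{(-d)}$ and $\hat\nu^{(d)}$ are the order-statistic confidence limits for the VaR with critical value $d\ge0$. Fix $z>0$ and write $\gamma=1-\Phi(z)$. The intervals we study are

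$$J_n(d)=\Big[\hat\mu_p-\frac{z\hat\sigma_d}{p\sqrt n},\ \hat\mu_p+\frac{z\hat\sigma_d}{p\sqrt n}\Big],\qquad \hat\sigma_d=\max\{\hat\sigma(\hat\nu^{(-d)}),\hat\sigma(\hat\nu^{(d)})\}. \tag{3}$$

The ordinary normal interval is $J_n(0)$, with nominal coverage $1-2\gamma$.

For the analysis, write $\bar F(x)=P(Y_t>x)$ and

$$V_t=\bar F(Y_t)+U_t\{\bar F(Y_t-)-\bar F(Y_t)\},\qquad I_t=1\{V_t<p\}.$$

Then $V_t$ is uniform on $(0,1)$ and $Y_t=Q(V_t)$ almost surely (Rüschendorf 2009). The $V_t$ are nondecreasing along the ranking. Conditioning on the $U_t$ shows that the mixing coefficients of $\{V_t\}$ do not exceed those of $\{Y_t\}$.

## 3. MAIN RESULTS

We impose the following conditions, with constants $C<\infty$, $\delta>0$ and $\rho\in(0,1)$.

(i) $\{Y_t\}$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le C\rho^k$.

(ii) $E|Y_t|^{2+\delta}\le C$.

(iii) $\sigma(Q(u))\ge1/C$ for all $u\in(0,1)$ with $|u-p|\le1/C$.

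Atoms and gaps in the distribution are allowed. For a fixed law with $Q$ continuous at $p$, condition (iii) only asks that $\sigma(\nu_p)>0$.

A sequence of laws $\{P_n\}$ is *admissible* if, for all large $n$, it satisfies (i)–(iii) with constants free of $n$. The *worst-case coverage* of an interval $J_n$ is

$$\inf_{\{P_n\}\ \text{admissible}}\ \liminf_{n\to\infty}P_n(\mu_p\in J_n).$$

The infimum ranges over the constants as well. We suppress the dependence of $Q$, $\mu_p$ and $\sigma$ on $n$, and compute the infimum through subsequential limits, as in Andrews and Guggenberger (2010). Throughout, $W$ and $Z$ are independent standard normal variables.

**Theorem 1.** *Let $\{P_n\}$ be admissible. Every subsequence has a further subsequence along which, for each $d\ge0$,*

$$\big(p\sqrt n(\hat\mu_p-\mu_p),\ \hat\sigma_d^2\big)\Rightarrow\Big(\kappa W+\int_0^Zs(u)\,du,\ \ \kappa^2+\max_\pm s(Z\pm d)^2\Big). \tag{4}$$

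*Here $\kappa\ge0$, the function $s$ is bounded and nonincreasing, and $\kappa^2+s^2\ge C^{-2}$. For independent losses, $s\ge0$.*

The limit is obtained as follows. Put $b=Q(p-n^{-1/4})$. Along the subsequence, $b-Q(p-v/\sqrt n)$ converges to some $g(v)$ for every $v$. The long-run covariance matrix of $((Y_t-b)_+,I_t)$ converges to the covariance matrix of $(\kappa W+\beta Z,\tau Z)$, where $\tau\ge0$, and $\beta=0$ if $\tau=0$. Then

$$s(u)=\beta+\tau g(\tau u). \tag{5}$$

**Theorem 2.** *Under any fixed law satisfying (i)–(iii), $P\{\mu_p\in J_n(0)\}\to1-2\gamma$. If also $Q$ is continuous at $p$, then $\hat\sigma_d/\hat\sigma_0\to1$ in probability for every $d$.*

At a jump of $Q$ the studentized error need not be asymptotically normal, but its square is asymptotically $\chi^2_1$. The same symmetry is familiar from the skew-normal law (Azzalini 1985). The next theorem shows how far this convergence is from being uniform.

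**Theorem 3.** *For every $d\ge0$ and $z>0$, the worst-case coverage of $J_n(d)$ is*

$$\Phi(\min(d,z))-\gamma .$$

*The value is the same when only independent losses are allowed.*

At $d=0$ the value is $\frac12(1-2\gamma)$. The nominal coverage is reached exactly when $d\ge z$. By Theorems 1 and 2, $J_n(z)$ has length $O_p(n^{-1/2})$ along every admissible sequence. At any fixed law satisfying (i)–(iii) with $Q$ continuous at $p$, it is no longer than $J_n(0)$ to first order.

Maximizing over a confidence set for a nuisance parameter normally requires adding that set's error probability (Berger and Boos 1994). Here a 95% interval for the VaR yields a 95% interval for the ES with no adjustment.

The two ends of the ordinary interval behave differently, and dependence affects one of them.

**Theorem 4.** *The supremum over admissible sequences of $\limsup_nP_n\{\mu_p>\max J_n(0)\}$ is $2\gamma$. Over admissible sequences of independent losses it is $3\gamma/2$. In both cases the supremum of $\limsup_nP_n\{\mu_p<\min J_n(0)\}$ is $1/2$.*

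One might hope to repair the interval by a better standard error or critical value based on the same excess losses. This is impossible. Let $P_0$ satisfy (i)–(iii), with a continuous marginal distribution, and let the long-run variance $\tau^2$ of $I_t$ be positive. Say that an interval has *depth $d$ at $P_0$* if it is a function of the ranks of all the losses and of the values of the $k_n$ largest, where $k_n$ is a function of the ranks and

$$k_n\le np+d\tau\sqrt n+o_p(\sqrt n)\quad\text{under }P_0 .$$

Thus $J_n(d)$ has depth $d$, and any interval based on the excess losses has depth 0.

**Theorem 5.** *Let $d\ge0$.*

*(a) If an interval has depth $d$ and length $O_p(n^{-1/2})$ at one such $P_0$, its worst-case coverage is at most $\Phi(d)$. If the losses are independent under $P_0$, the bound already holds over independent losses.*

*(b) Put $\Delta_n=Q_n(p-n^{-1/4})-\hat\nu^{(-d)}$. Let $J_n^*(d)$ be $J_n(0)$, with $z$ replaced by $\log n$ whenever $\Delta_n>1/\log n$. This interval has depth $d$ and worst-case coverage $\min\{\Phi(d),1-2\gamma\}$. Under any fixed law satisfying (i)–(iii) with a positive continuous density near $\nu_p$, it equals $J_n(0)$ with probability tending to one.*

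For 95% coverage at root-$n$ length, about $1.645\,\tau\sqrt n$ losses below the sample VaR are therefore necessary. That many also suffice if the interval may be widened near a gap. The interval $J_n(1.96)$ uses slightly more and needs no pretest. For 1000 independent losses and $p=0.025$, it uses about ten additional observations.

## 4. EXTREMAL EXAMPLES

Write $T_d$ for the limit of $p\sqrt n(\hat\mu_p-\mu_p)/\hat\sigma_d$ given by (4).

**Example 1 (a gap just above the VaR).** Let the $V_t$ be independent and uniform. Fix $K\ge0$ and $0<\eta<z$, and set

$$Y_t=-V_t-K\,1\{V_t\ge p-\eta\tau_0/\sqrt n\}.$$

For every large $n$ the density equals one in a neighbourhood of $\nu_p$, though the neighbourhood shrinks. The sequence is admissible: $\sigma(\cdot)$ is nonincreasing under independence, and $\sigma(-p/2)$ is eventually a positive constant.

By (5), $s(u)=\beta+K\tau_01\{u\le\eta\}$, where $\beta$ and $\kappa$ do not depend on $K$. Hence, as $K\to\infty$,

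$$T_d\to\min(Z,\eta)\ \text{ on }\{Z<\eta+d\},\qquad T_d\to+\infty\ \text{ on }\{Z>\eta+d\}. \tag{6}$$

On the second event, every loss that the interval uses lies above the gap. The gap affects $\mu_p$ but not the interval.

**Example 2 (three values).** Let the $Y_t$ be independent and equal to $0,1,2$ with probabilities $1-p$, $p-\eta$, $\eta$, where $0<\eta<p$. Conditions (i)–(iii) hold. Here $s=\beta+\tau_0$ on $(-\infty,0)$ and $s=\beta$ on $(0,\infty)$, with $\beta=\eta(1-p)/\tau_0$ and $\kappa^2+\beta^2=\eta(1-\eta)$. As $\eta\to0$, both $\kappa$ and $\beta/\kappa$ tend to zero. Thus $T_0\to Z1\{Z<0\}+W1\{Z>0\}$, and $P(T_0<-z)\to3\gamma/2$.

**Example 3 (losses recognized late).** Let the $I_t$ be independent Bernoulli($p$) variables, and let $A_t$ be the length of the run of zeros ending at $t$. Put $Y_t=I_t(2+A_{t-1})$. All moments are finite. Also $\alpha(k)\le2(1-p)^{k-1}$, since $(Y_t)_{t\ge k}$ is determined by $(I_t)_{t\ge1}$ unless $I_1=\dots=I_{k-1}=0$.

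The function $Q$ equals 2 on $[p-p^2,p)$ and 0 on $[p,1)$. From $A_t=(1-I_t)(A_{t-1}+1)$ we get

$$(Y_t-2)_+=1-I_t-(A_t-A_{t-1}).$$

The last term telescopes. Hence $\sigma(0)=\sigma(2)=\tau_0$, which gives (iii), and $\kappa=0$, $\beta=-\tau_0$. Therefore $s(u)=-\tau_0\,\mathrm{sign}(u)$ for $u\ne0$, so $T_0=-|Z|$ and $P(T_0<-z)=2\gamma$.

**Example 4 (kernel smoothing).** The kernel estimator is $\hat\mu_{p,h}=(np)^{-1}\sum w_tY_t$ with $w_t=G\{(\hat\nu_{p,h}-Y_t)/h\}$. Here $G$ is the survival function of a probability density, and $\hat\nu_{p,h}$ solves $\sum w_t=np$. Suppose that the bandwidth is nonrandom, with $h\to0$ and $\sqrt nh\to\infty$.

Choose $\eta>0$ with $\sup_x|G(x)-G(x+2\eta)|\le\frac12$. Take independent losses equal to $1,\eta h,0,-\eta h$ with probabilities $p/4,\ p/4,\ 1/2,\ (1-p)/2$. This sequence is admissible. Let $N_\pm$ count the losses equal to $\pm\eta h$. With probability tending to one, $\hat\nu_p=0$ and

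$$np(\hat\mu_p-\hat\mu_{p,h})=\sum_t\{(1-w_t)(Y_t)_++w_t(-Y_t)_+\}\ge\tfrac12\eta h\min(N_+,N_-).$$

So $\sqrt n(\mu_p-\hat\mu_{p,h})\to\infty$ in probability. Recentring (3) at $\hat\mu_{p,h}$ reduces the worst-case coverage to zero.

## APPENDIX: PROOFS

Let $q=2+\delta$, and let $c$ denote constants depending only on $p,C,\delta,\rho$. For $f\in L^q(0,1)$ write $\mathbb G_kf=k^{-1/2}\sum_{t=1}^k\{f(V_t)-Ef(V_t)\}$, and let $\|f\|_*^2$ be the long-run variance of $f(V_t)$.

Davydov's (1968) inequality states that $|\mathrm{Cov}\{f(V_0),f(V_k)\}|\le c\,\alpha(k)^{1-2/q}\|f\|_q^2$. Hence a sum of any $k$ of the $f(V_t)$ has variance at most $ck\|f\|_q^2$, and

$$\|f\|_*\le c\|f\|_q,\qquad \big|E(\mathbb G_kf)^2-\|f\|_*^2\big|\le c\|f\|_q^2/k. \tag{A.1}$$

Theorem 4.1 of Shao and Yu (1996), a version of Yokoyama's (1980) inequality, gives under geometric mixing, with $q'=2+\delta/2$,

$$E|\mathbb G_kf|^{q'}\le c\|f\|_q^{q'}\quad\text{for all }k. \tag{A.2}$$

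**Lemma 1.** *Let $\{P_n\}$ be admissible and let $\|f_n\|_q$ be bounded.*

*(a) If $\|f_n\|_*^2\to v$, then $\mathbb G_nf_n\Rightarrow N(0,v)$.*

*(b) $\|(f_n(V_t))_t\|_n-\|f_n\|_*=o_p(1)$.*

*(c) $\hat\tau-\|1_{(0,p)}\|_*=o_p(1)$, and $\sup_{|x|\le M}|\hat\sigma(x)-\sigma(x)|=o_p(1)$ for each $M$.*

*Proof.* (a) Use blocks of length $\lfloor n^{1/2}\rfloor$ separated by gaps of length $\lfloor n^{1/4}\rfloor$. The omitted terms contribute variance $O(n^{-1/4})$. By the mixing inequality for bounded variables, the characteristic function of the sum of the blocks is within $O\{n^{1/2}\alpha(\lfloor n^{1/4}\rfloor)\}$ of its value for independent blocks. Lyapunov's theorem applies to these by (A.1) and (A.2).

(b) Centre $f_n$. Then $EB_j^2-\|f_n\|_*^2\to0$ and $E\bar B^2=O(1/m)$. By mixing, the average of $\min(B_j^2,A)$ has variance $O(A^2/m)$. By (A.2), the truncation error has mean $O(A^{1-q'/2})$. Let $n\to\infty$ and then $A\to\infty$.

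(c) Both $\{t:\hat I_t=1\}$ and $\{t:I_t=1\}$ are initial segments of the ranking. Hence

$$\|\hat I-I\|_n^2\le m^{-1}\sum_t(\hat I_t-I_t)^2=m^{-1}\Big|\lfloor np\rfloor-\sum_tI_t\Big|=O_p(\ell/\sqrt n).$$

With (b), this proves the first claim. For $-M\le x<x'\le M$,

$$|\hat\sigma(x)-\hat\sigma(x')|\le\int_x^{x'}\|(1\{Y_t>y\})_t\|_n\,dy\le(x'-x)^{1/2}R_n,$$

where $R_n^2=\int_{-M}^M\|(1\{Y_t>y\})_t\|_n^2\,dy$ has bounded mean. By (A.1), $\sigma$ is Lipschitz uniformly in $n$. So the pointwise convergence given by (b) is uniform. □

**Proof of Theorem 1.** Put $\epsilon=n^{-1/4}$, $a=Q(p+\epsilon)$ and $b=Q(p-\epsilon)$. By (ii), $a$ and $b$ are bounded. Let $H_n(u)=n^{-1}\sum1\{V_t<u\}$ and $\zeta_n=\sqrt n\{H_n(p)-p\}$. The variance bound above gives

$$E\big|\sqrt n\{H_n(u)-u\}-\zeta_n\big|\le c|u-p|^{1/q}. \tag{A.3}$$

*The estimator.* Since $Q(u)>x$ if and only if $u<\bar F(x)$, the empirical survival function is $H_n(\bar F(x))$. By Fubini's theorem,

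$$p(\hat\mu_p-\mu_p)=\int\big[\min\{H_n(\bar F(x)),p\}-\min\{\bar F(x),p\}\big]dx .$$

With probability tending to one, $H_n(p-\epsilon)<p<H_n(p+\epsilon)$. The integrand then vanishes for $x<a$ and equals $H_n(\bar F(x))-\bar F(x)$ for $x\ge b$.

For $a\le x<b$ we have $|\bar F(x)-p|\le\epsilon$. Put $e(x)=\sqrt n\{p-\bar F(x)\}$. By (A.3), $\sqrt n$ times the integrand is within $c\epsilon^{1/q}$ in $L^1$ of

$$\min\{\zeta_n,e(x)\}-\min\{0,e(x)\}=\int_0^{\zeta_n}1\{v\le e(x)\}\,dv .$$

Consequently

$$p\sqrt n(\hat\mu_p-\mu_p)=\xi_n+\int_0^{\zeta_n}g_n(v)\,dv+o_p(1), \tag{A.4}$$

where $\xi_n=\mathbb G_n\{(Q-b)_+\}$ and $g_n(v)$ is the length of $\{x\in[a,b):e(x)\ge v\}$. The $g_n$ are nonnegative, nonincreasing and uniformly bounded. For $|v|\le n^{1/4}$ we have $g_n(v)=b-Q(p-v/\sqrt n)$.

By Helly's theorem and (A.1), we can pass to a subsequence on which $g_n\to g$ pointwise and the long-run covariance matrix converges as described before (5). Lemma 1(a) and the Cramér–Wold device give $(\xi_n,\zeta_n)\Rightarrow(\kappa W+\beta Z,\tau Z)$. So (A.4) converges to $\kappa W+\int_0^Zs$.

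*The variance.* For $x\in[a,b]$, the function $(Q-x)_+-(Q-b)_+-(b-x)1_{(0,p)}$ is uniformly bounded and vanishes outside $[p-\epsilon,p+\epsilon]$. By (A.1), uniformly in such $x$,

$$\sigma^2(x)=\kappa^2+\{\beta+\tau(b-x)\}^2+o(1). \tag{A.5}$$

Taking $x=Q(p-\tau u/\sqrt n)$ and using (iii) gives $\kappa^2+s(u)^2\ge C^{-2}$.

*The thresholds.* By (A.3) and monotonicity, $\sqrt n\{H_n(p-v/\sqrt n)-p\}=\zeta_n-v+o_p(1)$ uniformly for bounded $v$. Also $\hat\tau\to\tau$ in probability. Inverting this relation, as in Ghosh (1971), gives

$$\hat\nu^{(y)}=Q(p-v_n/\sqrt n),\qquad v_n=\zeta_n+y\tau+o_p(1).$$

So with probability tending to one, $\hat\nu^{(y)}\in[a,b]$ and $b-\hat\nu^{(y)}=g_n(v_n)$. If $\tau>0$, then $\tau(Z+y)$ is almost surely a continuity point of $g$. Monotonicity of $g_n$ and the extended continuous mapping theorem give

$$\beta+\tau(b-\hat\nu^{(y)})\Rightarrow s(Z+y), \tag{A.6}$$

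jointly with (A.4) and for finitely many $y$. If $\tau=0$, (A.6) is trivial. Now (4) follows from (A.5) and Lemma 1(c).

Under independence, $(Y_t-b)_+$ and $I_t$ are both nonincreasing functions of $V_t$. Hence $\beta\ge0$ and $s\ge0$. □

**Proof of Theorem 2.** For a fixed law, $g(v)=\{Q(p-)-Q(p)\}1\{v\le0\}$. So $s$ is constant on each open half-line. For a constant $s_0$ with $\kappa^2+s_0^2>0$, the event $|\kappa W+s_0Z|\le z(\kappa^2+s_0^2)^{1/2}$ has probability $1-2\gamma$. It is invariant under $(W,Z)\mapsto(-W,-Z)$, so half of its probability lies on each side of $Z=0$.

Adding the two relevant halves gives $P(|T_0|\le z)=1-2\gamma$ for every $z$ and every subsequential limit. If $Q$ is continuous at $p$, then $s$ is constant and all the $\hat\sigma_d$ have the same positive constant limit. □

The exact constants rest on the following two inequalities.

**Lemma 2.** *Let $\kappa\ge0$ and $r>0$, and let $s$ be bounded and monotone on $[0,\infty)$. Put $\psi(u)=\int_0^us$. Then*

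$$P\big\{Z>0,\ |\kappa W-\psi(Z)|\le r\sqrt{\kappa^2+L(Z)^2}\big\}\ge\Phi(r)-\tfrac12 \tag{A.7}$$

*in each of these cases:*

*(a) $L(u)=\sup\{|s(v)|:v\ge0,\ |v-u|\le r\}$;*

*(b) $s$ is nonnegative and nondecreasing, and $L=s$.*

*Proof.* The case $\kappa=0$ follows from the reverse Fatou lemma as $\kappa\downarrow0$. By scaling, we may therefore take $\kappa=1$.

(a) Extend $\psi$ to an odd function. The closed sets $\{(u,w):w\ge\psi(u)\}$ and $\{(u,w):w\le\psi(u)\}$ are reflections of one another through the origin, so each has Gaussian measure $\frac12$. By the Gaussian isoperimetric inequality (Sudakov and Tsirelson 1974; Borell 1975), the closed $r$-neighbourhood of a set of measure $\frac12$ has measure at least $\Phi(r)$.

The intersection $N$ of the two neighbourhoods thus has measure at least $2\Phi(r)-1$. It is symmetric about the origin, so half of its measure lies in $\{u>0\}$.

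Let $(u,w)\in N$ with $u>0$. The closed disc of radius $r$ about this point meets both sets, so it contains a point $(v,\psi(v))$. For almost every $x$ between $u$ and $v$ we have $\psi'(x)=s(|x|)$, and $\big||x|-u\big|\le r$. By the Cauchy–Schwarz inequality,

$$|w-\psi(u)|\le|w-\psi(v)|+L(u)|u-v|\le r\sqrt{1+L(u)^2}.$$

This proves (A.7).

(b) Approximating $s$ by $\lfloor js\rfloor/j$ and using the reverse Fatou lemma, we may assume that $s$ takes values $0\le s_1<\dots<s_k$ on successive intervals of positive length. For $k=1$, (A.7) is an equality by symmetry. It suffices to show that lowering $s_k$ to $s_{k-1}$ does not increase the probability.

Let the last interval start at $u_0>0$, and put $w_0=\psi(u_0)$. Then $0\le w_0/u_0\le s_{k-1}$. If the last slope is $\tan\theta\ge s_{k-1}$, that interval contributes

$$M(\theta)=\int_{u_0}^\infty\varphi(u)\{\Phi(w_+)-\Phi(w_-)\}\,du,\qquad w_\pm=w_0+(u-u_0)\tan\theta\pm r\sec\theta,$$

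where $\varphi=\Phi'$. Define

$$A=u_0\cos\theta+w_0\sin\theta\ge0,\qquad B=w_0\cos\theta-u_0\sin\theta\le0 .$$

Differentiate under the integral, and in the term with $w_\pm$ substitute $x=(u-u_0\pm r\sin\theta)\sec\theta$. Then $(\partial w_\pm/\partial\theta)\,du=x\,dx$, the lower limit becomes $\pm r\tan\theta$, and $u^2+w_\pm^2=(A+x)^2+(B\pm r)^2$. Therefore

$$\begin{aligned}M'(\theta)={}&\{\varphi(B+r)-\varphi(B-r)\}\int_{r\tan\theta}^\infty x\varphi(A+x)\,dx\\&-\varphi(B-r)\int_{-r\tan\theta}^{r\tan\theta}x\varphi(A+x)\,dx .\end{aligned}$$

The first term is nonnegative because $B\le0$. The last integral is nonpositive because $A\ge0$. Hence $M'\ge0$, and induction on $k$ completes the proof. □

**Proof of Theorem 3.** Consider any limit in Theorem 1. Replacing $s(u)$ by $-s(-u)$ and $Z$ by $-Z$ leaves $T_d$ unchanged, so assume $s(0)\ge0$. By monotonicity, $\max_\pm|s(u\pm d)|$ is the supremum of $|s|$ over $[u-d,u+d]$.

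The function $u\mapsto s(-u)$ is nonnegative and nondecreasing on $[0,\infty)$. Lemma 2(b) gives

$$P(Z<0,\ |T_d|\le z)\ge\Phi(z)-\tfrac12. \tag{A.8}$$

Lemma 2(a) with $r=\min(d,z)$, and the symmetry of $W$, give

$$P(Z>0,\ |T_d|\le z)\ge\Phi(\min(d,z))-\tfrac12,$$

which is trivial when $d=0$. Thus $P(|T_d|\le z)\ge\Phi(\min(d,z))+\Phi(z)-1$ for all $z>0$. The right side is continuous in $z$, so it also bounds $P(|T_d|<z)$. The portmanteau theorem, applied within a subsequence attaining the lower limit of the coverage, proves the lower bound.

In Example 1 the upper limit of the coverage is at most $P(|T_d|\le z)$. By (6) this tends to $\Phi(d+\eta)-\gamma$ as $K\to\infty$. Letting $\eta\downarrow0$ gives the upper bound $\Phi(d)-\gamma$. The choice $K=0$ gives the upper bound $\Phi(z)-\gamma$. Both use independent losses. □

**Proof of Theorem 4.** Again assume $s(0)\ge0$. By (A.8), $P(Z<0,\ T_0<-z)\le\gamma$. Put $s^-=\max(-s,0)$, which is nonnegative and nondecreasing. On $\{Z>0\}$, the inequality $T_0<-z$ implies

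$$\kappa W-\int_0^Zs^-<-z\sqrt{\kappa^2+s^-(Z)^2}.$$

By Lemma 2(b), this occurs together with $Z>0$ with probability at most $\gamma$. Under independence $s^-=0$, and the probability is at most $\gamma/2$. So $P(T_0<-z)$ is at most $2\gamma$ in general and at most $3\gamma/2$ under independence.

Next, $\int_0^Zs\le s(0)Z$ because $s$ is nonincreasing. Hence $P(T_0>z)\le P\{\kappa W+s(0)Z>0\}=\frac12$.

These bounds are continuous in $z$, so they also hold for the corresponding closed events. The portmanteau theorem gives the upper bounds. Examples 3 and 2 show that $2\gamma$ and $3\gamma/2$ are sharp. Example 1, with $K\to\infty$ and then $\eta\downarrow0$, shows that $\frac12$ is sharp. □

**Proof of Theorem 5.** (a) Let $\{Y_t\}$ have law $P_0$. Fix $\eta>0$, put $p_n=p-\eta\tau/\sqrt n$, and define

$$Y_t^K=Y_t-K\,1\{V_t\ge p_n\}.$$

The quantile function becomes $Q^K(u)=Q(u)-K1\{u\ge p_n\}$, and the ES becomes $\mu_p-K\eta\tau/(p\sqrt n)$. For fixed $K$, conditions (i) and (ii) hold uniformly in $n$. Moreover,

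$$(Y_t^K-Q^K(u))_+=(Y_t-Q(u))_++K\,1\{u\ge p_n\}1\{V_t<p_n\}.$$

Since $\|1_{(0,p_n)}\|_*\to\tau>0$, the triangle inequality gives (iii) once $K$ is large. So the sequence is admissible for every sufficiently large $K$.

The perturbation does not change the ranks, and so it does not change $k_n$. On the event $E_n=\{nH_n(p_n)\ge k_n\}$ it does not change the $k_n$ largest values either. There the interval is the same for every $K\ge0$. By (A.3) and Lemma 1(a),

$$\limsup_nP(E_n^c)\le\Phi(d+\eta).$$

Choose $K_0$ large enough for admissibility, and so that under $P_0$ the interval is shorter than $K_0\eta\tau/(p\sqrt n)$ with probability at least $1-\eta$ for all large $n$. Consider $K=K_0,2K_0,\dots,NK_0$. When $E_n$ occurs and the interval is that short, it contains at most one of the $N$ shortfalls.

The average of the $N$ coverage probabilities is therefore at most $\Phi(d+\eta)+\eta+1/N+o(1)$. So for one of the $N$ sequences, the lower limit of the coverage is at most $\Phi(d+\eta)+\eta+1/N$. Let $N\to\infty$ and $\eta\downarrow0$. The construction preserves independence.

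(b) The interval has depth $d$ by construction. If the density is positive and continuous near $\nu_p$, then $Q$ is Lipschitz near $p$ and $\Delta_n=O_p(n^{-1/4})$. Hence $J_n^*(d)=J_n(0)$ with probability tending to one. Theorem 2 and part (a), applied to independent uniform losses, bound the worst-case coverage by $\min\{\Phi(d),1-2\gamma\}$.

For the reverse inequality, work along a subsequence as in Theorem 1. The studentized error is tight, so the probability of a miss with $\Delta_n>1/\log n$ tends to zero. For fixed $D>0$ we have $\Delta_n\ge\hat\nu^{(D)}-\hat\nu^{(-d)}$ with probability tending to one. By (A.6), $\tau$ times this difference converges to $s(Z-d)-s(Z+D)$. Apply the portmanteau theorem and let $D\to\infty$. The upper limit of the probability of a miss is then at most

$$P\{s\text{ is constant on }(Z-d,\infty),\ |T_0|\ge z\}. \tag{A.9}$$

Let $u^*=\inf\{u:s\text{ is constant on }(u,\infty)\}\in[-\infty,\infty]$. The event in (A.9) requires $Z\ge u^*+d$. If $u^*>0$, its probability is at most $1-\Phi(d)$.

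If $u^*\le0$, then almost surely on this event $s$ equals its final value $s_\infty$ at $Z$ and strictly between $0$ and $Z$. There $T_0$ equals the standard normal variable $(\kappa W+s_\infty Z)/(\kappa^2+s_\infty^2)^{1/2}$. So the probability is at most $2\gamma$. □
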